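# AN EXACT PENALTY FUNCTION ALGORITHM FOR CONTROL PROBLEMS WITH ENDPOINTS ON THE STATE CONSTRAINT BOUNDARY

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We study exact penalty algorithms for optimal control problems with control, terminal and state constraints, allowing trajectories that must start or end on the boundary of the state constraint set. We begin with the earlier results.

Mayne and Polak [1] minimize a sup-norm penalty function and raise the penalty parameter whenever a test fails. Their main result (Theorem 2) has two parts, both under a constraint qualification. If the parameter is raised finitely often, $L_\infty$ accumulation points satisfy a weak maximum principle. If it is raised infinitely often, the iterates at which this happens have no $L_\infty$ accumulation point. Thus accumulation points need not exist, and nothing is said about optimality when the parameter is unbounded.

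Warga [2] uses relaxed controls, for which accumulation points always exist, but does not treat equality constraints. Pytlak and Vinter [3] (see also [4]) treat all the constraints. Under a qualification of Slater type at relaxed controls, they prove that the parameter is bounded and that relaxed accumulation points satisfy necessary conditions. Dolgopolik proves exactness under similar qualifications in [5]. In [6] he gives an algorithm for nonsmooth data, leaving boundedness of the parameter open.

A Slater condition asks for a variation that makes the linearized state constraints strictly negative at all times. None exists if a constraint is active at the fixed initial state, or if the terminal equalities force it to be active at the final time. We call this *endpoint contact*. A point mass at the endpoint is then a multiplier for every feasible control, so the usual maximum principle is empty. Nondegenerate conditions for minimizers are known under inward pointing hypotheses [7–10]. We know of no theorem showing that an algorithm reaches such conditions.

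We prove one for two algorithms. The *weak version* is the algorithm of [1], with successive admissible penalty values in bounded ratio. The *strong version* uses strong variations, as in [2], and so requires approximate minimization of the Hamiltonian.

We make the standing assumptions of [1]. Constraints in contact may be of any finite order, the largest being $q$. They must be correspondingly smooth and satisfy an inward pointing condition at the endpoint, and terminal contact must be imposed by the equality constraints (assumption A4). Finally we assume a qualification at relaxed controls in which strict inequality is required only *away from* the contact endpoints. Theorem 2 then gives the following.

- Every relaxed accumulation point of the whole sequence is feasible and satisfies a **normal** maximum principle, **even if the penalty parameter tends to infinity**. The principle is the weak one for the weak version and Pontryagin's for the strong version. The multiplier may have infinite mass near a contact endpoint.
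- In the strong version the parameter is $O(\gamma^{1/q-1})$ whenever it is raised, where $\gamma$ is the constraint violation. It is therefore bounded for first order contact, corners included.
- If the data have locally Lipschitz derivatives, the strong version reaches a residual $\varepsilon$ in $O(\varepsilon^{1/q-3})$ iterations.

For every $q\ge2$ we give an example in which the parameter must diverge and no normal multiplier is finite. Theorem 1 describes the limit without any constraint qualification, and contains Theorem 2 of [1].

The main step is a Hölder estimate for the linearized problem. It shows that the jumps of the penalty function caused by raising the parameter are summable. One of our two constructions extends to higher order contact the time delay used for first order distance estimates in [11, 12]. Superlinear estimates at corners go back to [13].

Endpoint contact is common in applications. A vehicle that takes off from rest or lands softly, and a manipulator that starts or stops against a surface, are examples with $q=2$.

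## 2. THE PROBLEM

Let $T=[0,1]$, let $G$ be the set of measurable controls $u:T\to\Omega$, and let $x^u$ solve

$$\dot x(t)=f(x(t),u(t),t),\qquad x(0)=x_0. \tag{1}$$

Put $g_k(u)=h_k(x^u(1))$ for $k=0,1,2$ and $g_3(u)(t)=h_3(x^u(t))$. Here $h_0$ is scalar and $h_1,h_2,h_3$ have $m_E,m_I,m_S$ components. The problem is

$$P:\quad \inf\{g_0(u)\mid g_1(u)=0,\ g_2(u)\le0,\ g_3(u)\le 0,\ u\in G\}.$$

The constraint violation and the penalty function are

$$\gamma(u)=\max_{j,t}\{0,\ |g_1^j(u)|,\ g_2^j(u),\ g_3^j(u)(t)\},\qquad F_c=g_0+c\gamma . \tag{2}$$

The problem of minimizing $F_c$ is denoted by $P_c$.

Let $\bar G$ be the set of relaxed controls, that is, measurable maps from $T$ to the probability measures on $\Omega$. For $u\in\bar G$, $a(x,u(t),t)$ means $\int a(x,\omega,t)\,u(t)(d\omega)$. Let $\operatorname{dist}(u,u')$ be the supremum of $\int_0^1[a(u(t),t)-a(u'(t),t)]\,dt$ over functions $a$ on $\Omega\times T$ with bound and Lipschitz constant at most $1$.

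Under A1–A3 below, $\bar G$ is compact in this metric, $G$ is dense in it, and $u\mapsto x^u$ is continuous into $C(T)$ [14]. Neighbourhoods and accumulation points refer to this metric. In particular, every $L_\infty$ accumulation point is an accumulation point.

## 3. ASSUMPTIONS AND PRELIMINARY RESULTS

The first three assumptions are those of [1].

**A1** The functions $f,h_0,\dots,h_3$ are continuously differentiable.

**A2** $\|f(x,\omega,t)\|\le M(1+\|x\|)$ on $R^n\times\Omega\times T$ for some $M$.

**A3** $\Omega$ is compact and convex.

We treat the two versions together. In the weak version let $\Omega^*=\Omega$. In the strong version let $\Omega^*$ be the set of probability measures on $\Omega$, with points identified with point masses. For a $C^1$ function $a$ and $\bar\omega\in\Omega^*$, put

$$a[\bar\omega](x,\omega,t)=\begin{cases}a(x,\omega,t)+a_\omega(x,\omega,t)(\bar\omega-\omega)&\text{(weak)},\\ \int a(x,\omega',t)\,\bar\omega(d\omega')&\text{(strong)}.\end{cases}$$

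A *direction* is a map $v:T\times\Omega\to\Omega^*$ that is measurable in $t$ and continuous in $\omega$. Directions form a convex set $D$, which contains the null direction $\iota(t,\omega)=\omega$. We write $a[v](x,\omega,t)$ for $a[v(t,\omega)](x,\omega,t)$.

For $u\in\bar G$ let $z^{v,u}$ solve

$$\dot z=f_x(x^u,u,t)z+(f[v]-f)(x^u,u,t),\qquad z(0)=0. \tag{3}$$

Define $\hat g_k(v,u)$ like $g_k(u)$, with $h_k(x^u)+h_k'(x^u)z^{v,u}$ in place of $h_k(x^u)$. These maps are affine in $v$, and $\hat g_k(\iota,u)=g_k(u)$. Replacing $g$ by $\hat g$ in (2) defines $\hat\gamma(v,u)$ and $\hat F_c(v,u)$.

A step of length $\lambda\in[0,1]$ from $u$ in the direction $v$ gives a control $u^\lambda$. In the weak version $u^\lambda(t)$ is the image of $u(t)$ under $\omega\mapsto\omega+\lambda(v(t,\omega)-\omega)$. In the strong version $u^\lambda(t)=(1-\lambda)u(t)+\lambda\int v(t,\omega)\,u(t)(d\omega)$.

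Throughout, $C$ denotes constants independent of $u$, $v$ and $c$.

**Proposition 1**

(a) All trajectories $x^u$ lie in a closed ball $X$, and $\|z^{v,u}\|_\infty\le C$.

(b) For fixed $v$, the map $u\mapsto z^{v,u}$ is continuous from $\bar G$ to $C(T)$.

(c) $\operatorname{dist}(u^\lambda,u)\le C\lambda$, and $\|x^{u^\lambda}-x^u-\lambda z^{v,u}\|_\infty=o(\lambda)$ uniformly in $u,v$. The error is $O(\lambda^2)$ if $f$ has locally Lipschitz derivatives.

*Proof*

(a) This follows from Gronwall's lemma.

(b) Let $u_i\to u$. The functions $z^{v,u_i}$ are uniformly Lipschitz. Integrals against $u_i$ converge for all bounded integrands that are measurable in $t$ and continuous in $(x,\omega)$. Hence every uniform limit of a subsequence solves (3), and so equals $z^{v,u}$.

(c) The first bound is immediate. For each $C^1$ function $a$,

$$a(x,u^\lambda(t),t)=a(x,u(t),t)+\lambda(a[v]-a)(x,u(t),t)+o(\lambda)$$

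uniformly for $x\in X$. Apply this to $f$ and use Gronwall's lemma. ∇

Let $S_0$ and $S_1$ index the state constraints in contact at $t=0$ and at $t=1$. If both sets are empty we say there is *no contact*, and the next assumption is void.

**A4** For each $j\in S_0\cup S_1$ there are an integer $q_j\ge1$ and $C^1$ functions

$$h^{j,0}=h_3^j(x),\quad h^{j,1}(x,t),\ \dots,\ h^{j,q_j-1}(x,t),\quad \varphi^j(x,\omega,t),$$

each obtained from its predecessor $h$ as $h_t+h_xf$. Moreover:

(a) $h^{j,k}(x_0,0)=0$ for $j\in S_0$ and $k<q_j$. There is a continuous $\nu_0:\Omega\to\Omega^*$ with $\varphi^j[\nu_0(\omega)](x_0,\omega,0)<0$ for all $\omega$ and all $j\in S_0$.

(b) $h^{j,k}(x,1)=\Phi^{j,k}(h_1(x))$ for $j\in S_1$ and $k<q_j$, where $\Phi^{j,k}$ is $C^1$ and $\Phi^{j,k}(0)=0$. For the terminal state $x$ of each feasible relaxed control there is a continuous $\nu_1:\Omega\to\Omega^*$ with $(-1)^{q_j}\varphi^j[\nu_1(\omega)](x,\omega,1)<0$ for all $\omega$ and all $j\in S_1$.

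In the strong version, or when the $\varphi^j$ are affine in $\omega$, one inward control value at each end suffices. For vertical take-off and soft landing, this says that the available thrust exceeds the weight.

Let $q$ be the largest $q_j$, with $q=1$ if there is no contact. Let $T_j$ be $T$ with $0$ removed if $j\in S_0$ and $1$ removed if $j\in S_1$. Let $w_j(t)$ be the product of the factor $t^{q_j}$, present if $j\in S_0$, and the factor $(1-t)^{q_j}$, present if $j\in S_1$. An empty product is $1$.

We next subtract from each state constraint the part determined by the terminal equalities. Fix a continuous $\chi:T\to[0,1]$ equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. Put

$$\Pi^j(y,t)=\chi(t)\sum_{k<q_j}\Phi^{j,k}(y)\frac{(t-1)^k}{k!}\quad (j\in S_1),\qquad \Pi^j=0\quad(j\notin S_1),$$

$$R^j(v,u)(t)=\hat g_3^j(v,u)(t)-\Pi^j(g_1(u),t)-\Pi^j_y(g_1(u),t)\,\big(\hat g_1(v,u)-g_1(u)\big). \tag{4}$$

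**Proposition 2**

(a) Let $\hat\varphi^j=\varphi^j[v](x^u,u,\cdot)+\varphi^j_x(x^u,u,\cdot)z^{v,u}$. Then

$$R^j(v,u)(t)=\int_0^t\frac{(t-s)^{q_j-1}}{(q_j-1)!}\,\hat\varphi^j(s)\,ds\qquad(j\in S_0,\ t\le 1/3),$$

$$R^j(v,u)(t)=\int_t^1\frac{(s-t)^{q_j-1}}{(q_j-1)!}\,(-1)^{q_j}\hat\varphi^j(s)\,ds\qquad(j\in S_1,\ t\ge 2/3).$$

(b) $|R^j(v,u)|\le Cw_j$, $\ R^j(\iota,u)\le C\gamma(u)$, and $\|R^j(v,u)-R^j(\iota,u)\|_\infty\le C\|z^{v,u}\|_\infty$.

(c) If $\gamma(u)$ is small enough and $\hat g_1(v,u)=0$, then $|\hat g_3^j(v,u)-R^j(v,u)|\le\gamma(u)/2$.

*Proof*

(a) Write Taylor's formula with integral remainder for $h_3^j(x^{u^\lambda}(t))$ at the endpoint. By A4 its polynomial part is zero in the first case and $\Pi^j(g_1(u^\lambda),t)$ in the second. Add the value of this identity at $\lambda=0$ to its right derivative there, using Proposition 1(c).

(b) These bounds follow from (a), (4) and $\Pi^j(0,t)=0$.

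(c) The difference is $\Pi^j(y,t)-\Pi^j_y(y,t)y$ at $y=g_1(u)$, which is $o(\|y\|)$ uniformly in $t$. ∇

## 4. A DESCENT STEP FOR $P_c$

Let $Q(v,u)=\frac12\int_0^1\int\|v(t,\omega)-\omega\|^2u(t)(d\omega)\,dt$ in the weak version, and $Q=0$ in the strong version. The predicted decrease of $F_c$ is

$$\Delta_c(u)=\sup_{v\in D}\{F_c(u)-\hat F_c(v,u)-Q(v,u)\}\ \ge0 .$$

For the weak version and $u\in G$ this equals $-c\phi_c(u)$ in the notation of [1]. Using the direction $\iota+\eta(v-\iota)$ and convexity, we get

$$\Delta_c(u)\ge\eta\,[F_c(u)-\hat F_c(v,u)]-C\eta^2\qquad(v\in D,\ 0\le\eta\le1). \tag{5}$$

Suppose $u\in G$ and $\Delta_c(u)>0$. Choose $v$ with

$$\hat F_c(v,u)-F_c(u)\le-\Delta_c(u)/2. \tag{6}$$

In the weak version put $\tilde u^\lambda=u^\lambda\in G$. In the strong version use density to choose $\tilde u^\lambda\in G$ with

$$\operatorname{dist}(\tilde u^\lambda,u^\lambda)+\|x^{\tilde u^\lambda}-x^{u^\lambda}\|_\infty\le\lambda^2 .$$

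Fix $\beta\in(0,1)$. The step length is the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that

$$F_c(\tilde u^\lambda)-F_c(u)\le-\lambda\Delta_c(u)/4. \tag{7}$$

**Proposition 3**

Fix $b_0>0$. There is a nondecreasing function $e$ with $e(0+)=0$ such that, for all $c\ge b_0$, $u\in\bar G$ and $v\in D$,

$$F_c(u^\lambda)\le F_c(u)+\lambda[\hat F_c(v,u)-F_c(u)]+c\lambda e(\lambda).$$

The same bound holds for $\tilde u^\lambda$. Hence (6) implies (7) whenever $e(\lambda)\le\Delta_c(u)/(4c)$. If $f$ and the $h_k$ have locally Lipschitz derivatives, one may take $e(\lambda)=C\lambda$.

*Proof*

By Proposition 1(c), $g_k(u^\lambda)=(1-\lambda)g_k(u)+\lambda\hat g_k(v,u)+o(\lambda)$ uniformly, and likewise for $\tilde u^\lambda$. In the Lipschitz case the error is $O(\lambda^2)$. The maximum in (2) is a convex Lipschitz function of the constraint values. ∇

## 5. THE TEST FUNCTION $t_c$

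We use the test function of [1],

$$t_c(u)=[\gamma(u)-\Delta_c(u)]/c .$$

Before examining it we state the optimality conditions and the constraint qualification. Both depend on the version in use.

A feasible $u\in\bar G$ is an **extremal** if there are multipliers $\ell_0\ge0$, $\ell_1$, $\ell_2\ge0$ and nonnegative measures $\mu_j$ *on $T_j$*, not all zero, with $\int w_j\,d\mu_j<\infty$ and

$$\Lambda(v):=\ell_0[\hat g_0(v,u)-g_0(u)]+\langle\ell_1,\hat g_1(v,u)\rangle+\langle\ell_2,\hat g_2(v,u)\rangle+\sum_j\int_{T_j}R^j(v,u)\,d\mu_j\ \ge\ 0 \tag{8}$$

for all $v\in D$. It is *normal* if this holds with $\ell_0=1$, and *abnormal* if it holds with $\ell_0=0$.

Point masses at contact endpoints are excluded by the definition. Taking $v=\iota$ gives $\Lambda(\iota)=0$, which is complementary slackness. With no contact, the weak form of (8) is the condition of [1, Proposition 8]. The following pointwise form is proved in the Appendix.

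**Proposition 4**

For an extremal $u$ there is a function $p$, locally of bounded variation on $(0,1)$, such that

$$-dp=f_x(x^u,u,t)^Tp\,dt+\sum_j\nabla h_3^j(x^u)\,d\mu_j$$

and, for almost all $t$ and $u(t)$-almost all $\omega$,

$$\langle p(t),(f[\bar\omega]-f)(x^u(t),\omega,t)\rangle\ge0\quad\text{for all }\bar\omega\in\Omega^*.$$

Its terminal behaviour is given by (17). In the strong version, $u(t)$ is therefore concentrated on global minimizers of the Hamiltonian.

A control $u\in\bar G$ is **infeasible stationary** if $\hat\gamma(v,u)\ge\gamma(u)>0$ for all $v\in D$.

A feasible $u\in\bar G$ is **regular** if $0\in\operatorname{int}\hat g_1(D,u)$ and some $v\in D$ satisfies

$$\hat g_1(v,u)=0,\qquad \hat g_2(v,u)<0,\qquad \hat g_3^j(v,u)(t)<0\quad\text{for all $j$ and all }t\in T_j .$$

**CQ** No control in $\bar G$ is infeasible stationary, and every feasible control in $\bar G$ is regular.

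We assume A1–A4 from now on. CQ is assumed only where stated.

**Proposition 5**

Let $u^*\in\bar G$ be feasible.

(a) $u^*$ is regular if and only if it is not an abnormal extremal. In that case there are $\varepsilon>0$ and a neighbourhood $U$ of $u^*$ such that, for every $u\in U$ and every $\xi$ with $\|\xi\|\le\varepsilon$, some $v\in D$ satisfies

$$\hat g_1(v,u)=\xi,\qquad\hat g_2(v,u)\le-\varepsilon,\qquad R^j(v,u)\le-\varepsilon w_j\ \text{ for all }j. \tag{9}$$

(b) If $u^*$ is not an extremal, the same holds with the additional inequality $\hat g_0(v,u)\le g_0(u)-\varepsilon$.

*Proof*

(a) Let $u^*$ be regular and suppose (8) holds with $\ell_0=0$. The direction $v$ in the definition of regularity has $R^j=\hat g_3^j$, so it forces $\ell_2=0$ and all $\mu_j=0$. The interior condition then forces $\ell_1=0$. Hence $u^*$ is not abnormal.

Conversely, suppose $u^*$ is not abnormal. Take $\nu_0,\nu_1$ from A4, using the identity map if the corresponding index set is empty. There are $\delta>0$ and $\tau\in(0,1/3)$ such that, for all $u$ near $u^*$ and all $\omega$,

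$$\begin{aligned}\varphi^j[\nu_0(\omega)](x^u(s),\omega,s)&\le-2\delta&&(j\in S_0,\ s\le\tau),\\(-1)^{q_j}\varphi^j[\nu_1(\omega)](x^u(s),\omega,s)&\le-2\delta&&(j\in S_1,\ s\ge1-\tau).\end{aligned} \tag{10}$$

Choose $r_0>0$ with $r_0\|\varphi_x^j\|\le\delta$ on $X\times\Omega\times T$. Let $V$ be the convex set of directions that equal $\nu_0$ for $t$ near $0$, equal $\nu_1$ for $t$ near $1$, and satisfy $\|z^{v,u^*}\|_\infty<r_0$. Put $\delta'=\delta/q!$. By Propositions 1(b) and 2(a), each $v\in V$ satisfies

$$R^j(v,u)(t)\le-\delta'w_j(t)\quad\text{for $u$ near $u^*$ and $t$ near }T\setminus T_j, \tag{11}$$

where the neighbourhoods depend on $v$.

For $v\in D$, let $v_{\eta,\theta}$ equal $\nu_0$ on $[0,\theta)$, $\nu_1$ on $(1-\theta,1]$, and $\iota+\eta(v-\iota)$ in between. Then $v_{\eta,\theta}\in V$ for all small $\eta\ge0$ and $\theta>0$.

Let $Y=R^{m_I}\times\prod_jC_b(T_j)$, where $C_b$ denotes the bounded continuous functions. Write $y\ll0$ if every component of $y\in Y$ has negative supremum. The map

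$$\psi(v)=\big(\hat g_2(v,u^*),\ (R^j(v,u^*)/w_j)_j\big)$$

is affine and bounded from $D$ to $Y$. We claim that

$$0\in\operatorname{int}\hat g_1(V,u^*),\quad\text{and some }\bar v\in V\text{ has }\hat g_1(\bar v,u^*)=0,\ \psi(\bar v)\ll0. \tag{12}$$

If not, there are a vector $\ell_1$ and a nonnegative functional $L$ on $Y$, not both zero, with

$$\langle\ell_1,\hat g_1(v,u^*)\rangle+L(\psi(v))\ge0\qquad(v\in V).$$

Indeed, if the first part of (12) fails, separate in $R^{m_E}$ and take $L=0$. If only the second part fails, the convex set $\{(\hat g_1(v,u^*),y)\mid v\in V,\ \psi(v)-y\ll0\}$ has interior points and misses the origin, so it can be separated from the origin.

Write $L=(\ell_2,(L_j)_j)$. On compactly supported functions, $L_j$ is represented by a finite nonnegative measure $m_j$ on $T_j$. The remainder $L_j'=L_j-\int\cdot\,dm_j$ is a nonnegative functional that vanishes on compactly supported functions. By (11),

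$$L_j'\big(R^j(v,u^*)/w_j\big)\le-\delta'L_j'(1)\qquad(v\in V).$$

With $d\mu_j=dm_j/w_j$ and $\ell_0=0$, it follows that $\Lambda\ge\delta'\sum_jL_j'(1)$ on $V$. Apply this to $v_{\eta,\theta}$ and let $\theta\to0$. Proposition 2(b) and dominated convergence give

$$\Lambda(\iota+\eta(v-\iota))\ge\delta'\sum_jL_j'(1)$$

for all $v\in D$ and all small $\eta\ge0$.

Feasibility gives $\Lambda(\iota)\le0$. Taking $\eta=0$ therefore shows that all $L_j'$ vanish and that $\Lambda(\iota)=0$. Hence $(\ell_1,\ell_2,\mu)\ne0$. Since $\Lambda$ is affine, $\Lambda\ge0$ on $D$. This makes $u^*$ abnormal, a contradiction, and (12) is proved.

Choose finitely many elements of $V$ whose images under $\hat g_1(\cdot,u^*)$ have $0$ in the interior of their convex hull. Mix each with $\bar v$, giving $\bar v$ a weight close to $1$. The resulting $v_1,\dots,v_N\in V$ keep the interior property and satisfy $\psi(v_l)\ll0$.

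Both properties persist, with a uniform margin, when $u^*$ is replaced by a nearby $u$. For $t$ near $T\setminus T_j$ this is (11). Elsewhere $w_j$ is bounded below and Proposition 1(b) applies. Convex combinations of the $v_l$ now give (9). Taking $u=u^*$ in (9) shows that $u^*$ is regular.

(b) Repeat the argument with $\hat g_0(v,u)-g_0(u)$ adjoined to $\hat g_2$ as one more component. Its multiplier is $\ell_0$. ∇

**Proposition 6**

(a) If $u^*$ is feasible and not an extremal, there is $\varepsilon_1>0$ such that $\Delta_c(u)\ge\varepsilon_1$ for all $u$ in a neighbourhood of $u^*$ and **all** $c>0$.

(b) If $u^*$ is infeasible but not infeasible stationary, there is $\varepsilon_1>0$ such that $\Delta_c(u)\ge\varepsilon_1c-C$ for all $u$ in a neighbourhood of $u^*$ and all $c>0$.

(c) Suppose $u_i\to u^*$, $u^*$ is feasible, and $\Delta_c(u_i)\to0$ for a fixed $c$. Then $\hat F_c(v,u^*)\ge F_c(u^*)$ for all $v$, and $u^*$ is a normal extremal with finite measures $\mu_j$.

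*Proof*

(a) Take $v$ from Proposition 5(b) with $\xi=0$. By Proposition 2(c), $\hat\gamma(v,u)\le\gamma(u)/2$ for $u$ near $u^*$. Hence

$$F_c(u)-\hat F_c(v,u)\ge\varepsilon\quad\text{for all }c>0. \tag{13}$$

Now use (5) with a fixed small $\eta$.

(b) Fix $v$ with $\hat\gamma(v,u^*)<\gamma(u^*)$, and use Proposition 1(b) and (5) with $\eta=1$.

(c) Let $i\to\infty$ in (5), divide by $\eta$, and let $\eta\to0$. This proves the first assertion.

The term $c\hat\gamma(v,u^*)$ is the maximum of

$$\langle\ell_1,\hat g_1\rangle+\langle\ell_2,\hat g_2\rangle+\sum_j\int_T\hat g_3^j\,d\mu_j$$

over the weak* compact convex set of multipliers with $\ell_2\ge0$, $\mu_j\ge0$ and total mass at most $c$. For a function that is affine in each of two variables ranging over convex sets, and continuous in the second over a compact set, inf max equals max inf [15]. So there is one such multiplier for which the displayed expression plus $\hat g_0(v,u^*)-g_0(u^*)$ is nonnegative for every $v$.

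By (4), $\hat g_3^j=R^j+\Pi_y^j(0,\cdot)\hat g_1$ at $u^*$, and the last term can be absorbed into $\ell_1$. Since $R^j$ vanishes on $T\setminus T_j$, we may restrict $\mu_j$ to $T_j$. This gives (8) with $\ell_0=1$. ∇

**Corollary**

Every local minimizer $u^*$ of $g_0$ among feasible relaxed controls is an extremal.

*Proof*

Suppose not. Let $u_c$ minimize $F_c+\operatorname{dist}(\cdot,u^*)^2$ over a small closed ball about $u^*$. By compactness and local optimality, $u_c\to u^*$ as $c\to\infty$. For large $c$, take at $u_c$ the direction in (13). By Propositions 1(c) and 3, a step $\lambda$ changes the minimized function by at most $-\lambda\varepsilon+C\lambda\operatorname{dist}(u_c,u^*)+o(\lambda)$. This is negative for small $\lambda$, a contradiction. ∇

The next estimate is the central one. It takes the place of [1, Proposition 11] and is proved in the Appendix.

**Proposition 7**

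Let $u^*$ be regular. There are $\alpha\in(0,1]$, $K>0$ and a neighbourhood $U$ of $u^*$ such that, for $u\in U\cap G$,

$$t_c(u)>0\quad\Longrightarrow\quad c\le K\gamma(u)^{\alpha-1}. \tag{14}$$

One may take $\alpha=1$ if there is no contact, and $\alpha=1/q$ in the strong version.

## 6. AN ALGORITHM FOR SOLVING $P$

**Algorithm 1**

*Parameters:* $\beta\in(0,1)$; a sequence $0<b_0<b_1<\cdots$ with $b_k\to\infty$ and $b_{k+1}\le Bb_k$ for some $B$.

*Data:* $u_1\in G$.

*Step 0:* Put $i=1$ and $c_0=b_0$.

*Step 1:* Let $c_i$ be the least $b_k\ge c_{i-1}$ with $t_{b_k}(u_i)\le0$. Put $\Delta_i=\Delta_{c_i}(u_i)$, and stop if $\Delta_i=0$.

*Step 2:* Choose a direction satisfying (6) for $u=u_i$ and $c=c_i$.

*Step 3:* Determine the step length $\lambda_i$ by (7).

*Step 4:* Put $u_{i+1}=\tilde u_i^{\lambda_i}$, increase $i$ by one, and return to Step 1. ∇

If Step 1 finds no $b_k$, then $u_i$ is infeasible stationary, by Proposition 6(b). Otherwise $\gamma(u_i)\le\Delta_i$. So if the algorithm stops, $u_i$ is a normal extremal, by Proposition 6(c).

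We first describe the limit without a constraint qualification.

**Theorem 1**

Assume A1–A4, and let either version generate an infinite sequence $\{u_i\}$. Let $J=\{i\mid c_i>c_{i-1}\}$. Let $\mathcal A$ be the nonempty set of accumulation points of $\{u_i\}$, and $\mathcal A_J$ that of $\{u_i\}_{i\in J}$. Then $\gamma(u_i)$ has a limit $\gamma_\infty$, and the following hold.

(i) If $J$ is finite, every point of $\mathcal A$ is a normal extremal with finite measures.

(ii) If $J$ is infinite and $\gamma_\infty>0$, every point of $\mathcal A$ is infeasible stationary.

(iii) If $J$ is infinite and $\gamma_\infty=0$, every point of $\mathcal A_J$ is an extremal. If all points of $\mathcal A_J$ are regular, then every point of $\mathcal A$ is an extremal.

(iv) If there is no contact, or if $q=1$ and the strong version is used, no point of $\mathcal A_J$ is regular.

*Proof*

Adding a constant to $h_0$ does not affect the algorithm, so assume $g_0\ge0$. Then $E_i=g_0(u_i)/c_i+\gamma(u_i)\ge0$ satisfies

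$$E_{i+1}\le E_i-\lambda_i\Delta_i/(4c_i).$$

Hence $E_i$ converges. By Proposition 3, $\lambda_i$ is bounded away from zero along any subsequence on which $\Delta_i/c_i$ is. Therefore $\Delta_i/c_i\to0$.

(i) Here $c_i$ is eventually constant, so $\gamma(u_i)\le\Delta_i\to0$. Apply Proposition 6(c).

If $J$ is infinite then $c_i\to\infty$, so $\gamma(u_i)\to\lim E_i$. For $i\in J$ let $c_i^-$ be the predecessor of $c_i$ in $\{b_k\}$. The test failed for this value, so

$$\Delta_{c_i^-}(u_i)<\gamma(u_i)\qquad(i\in J). \tag{15}$$

(ii) This follows from $\Delta_i/c_i\to0$ and Proposition 6(b).

(iv) At a regular point of $\mathcal A_J$, Proposition 7 with $\alpha=1$ would bound $c_i^-$ along a subsequence. But $c_i^-\to\infty$.

(iii) The first assertion follows from (15) and Proposition 6(a).

Now suppose every point of the compact set $\mathcal A_J$ is regular. Cover it by finitely many of the neighbourhoods of Proposition 7. By (15) there are $\alpha\in(0,1)$ and $K$ with $c_i\le Bc_i^-\le K\gamma(u_i)^{\alpha-1}$ for all large $i\in J$. Equivalently, $\gamma(u_i)\le(K/c_i)^{1/(1-\alpha)}$. Since $\int_{b_0}^\infty c^{-1/(1-\alpha)}dc<\infty$, the series $\sum_{i\in J}(c_i-c_{i-1})\gamma(u_i)$ converges.

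The terms of this series are exactly the jumps of the penalty function caused by raising $c$. Summing (7) therefore gives

$$\frac14\sum_i\lambda_i\Delta_i\le F_{c_0}(u_1)+\sum_{i\in J}(c_i-c_{i-1})\gamma(u_i)<\infty. \tag{16}$$

Let $u^*\in\mathcal A$. It is feasible because $\gamma_\infty=0$. Suppose it is not an extremal. By Proposition 6(a) there is a ball $N$ about $u^*$, of some radius $2r$, on which $\Delta_c\ge\varepsilon_1$ for all $c$. By (16) and Proposition 1(c),

$$\sum_{u_i\in N}\operatorname{dist}(u_{i+1},u_i)\le C\sum_{u_i\in N}\lambda_i<\infty .$$

By (15), $u_i\notin N$ for all large $i\in J$. So the sequence passes infinitely often from within distance $r$ of $u^*$ to the outside of $N$. Each passage contributes at least $r$ to the sum above, a contradiction. ∇

Theorem 2 of [1] is a special case. Take the weak version with no contact. The qualification of [1] implies that no ordinary control is infeasible stationary or abnormal. Part (i) then gives the first statement of that theorem, and parts (ii) and (iv) give the second. These three parts do not use the bound $B$.

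We can now prove the main result.

**Theorem 2**

Assume A1–A4 and CQ. Either version of Algorithm 1 is well defined from every $u_1\in G$, and it stops only at a normal extremal. If it does not stop, the following hold.

(i) The sequence $\{u_i\}$ has accumulation points in $\bar G$. **Every one of them is feasible and is a normal extremal, whether or not $c_i$ is bounded.**

(ii) There are $\alpha\in(0,1]$ and $K$, independent of $u_1$, such that $c_i\le K\gamma(u_i)^{\alpha-1}$ whenever the parameter is raised. One may take $\alpha=1$ if there is no contact, and $\alpha=1/q$ in the strong version. When $\alpha=1$, the parameter is eventually constant and the measures in (i) can be taken finite.

(iii) Suppose $f$ and the $h_k$ have locally Lipschitz derivatives, and let $\varepsilon\in(0,1]$. Within $O(\varepsilon^{\alpha-3})$ iterations, uniformly in $u_1$, Step 1 examines a pair $(u_i,c)$ with $\max\{\gamma(u_i),\Delta_c(u_i)\}\le\varepsilon$.

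*Proof*

(i) CQ excludes failure of Step 1 and case (ii) of Theorem 1. By parts (i) and (iii) of that theorem, every accumulation point is an extremal. A regular extremal is normal, by Proposition 5(a).

(ii) Near each feasible control, (14) holds. Near each infeasible control, $t_c(u)>0$ bounds $c$, by Proposition 6(b). Since $\bar G$ is compact and $\gamma$ is bounded, (14) holds on all of $G$ with a single $\alpha$ and $K$. Apply it to $c_i^-$ and use $c_i\le Bc_i^-$. If $\alpha=1$, then $J$ is finite and Theorem 1(i) applies.

(iii) By (ii), the right side of (16) is bounded independently of $u_1$. This follows from the integral comparison above if $\alpha<1$, and from $c_i\le\max\{b_0,K\}$ if $\alpha=1$.

Consider the iterations before the required pair appears. At each of them $\Delta_i>\varepsilon$, because $\Delta_i\ge\gamma(u_i)$. At those belonging to $J$, (15) gives $\gamma(u_i)>\varepsilon$. Hence $c_i\le C\varepsilon^{\alpha-1}$ at all of them.

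Proposition 3 now gives $\lambda_i\ge\varepsilon^{2-\alpha}/C$, so $\lambda_i\Delta_i\ge\varepsilon^{3-\alpha}/C$. The count follows from (16). ∇

Unbounded parameters and infinite measures cannot be avoided when $q\ge2$. The following is proved in the Appendix.

**Proposition 8**

Let $q\ge2$ and $2/(q+1)<\theta<3/(q+1)$. There is a convex problem with contact of order $q$, satisfying A1–A4 and CQ, with these properties.

(a) No normal extremal has a finite measure.

(b) In both versions, $c_i\to\infty$ from every $u_1$.

(c) In the strong version, $c_i\ge\gamma(u_i)^{\theta-1}/C$ for all large $i\in J$.

For $q\ge2$, the best general exponent $\alpha$ for the strong version thus lies between $1/q$ and $2/(q+1)$. We have not determined it. Nor do we claim that the weak version keeps the parameter bounded under first order contact.

## APPENDIX

### 1. Proof of Proposition 4

Write $x=x^u$, and let $\Psi(t)$ solve $\dot\Psi=f_x(x,u,t)\Psi$ with $\Psi(1)=I$. Put

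$$a_j(t)=\Psi(t)^T\nabla h_3^j(x(t)),\qquad e_j(t)=h_1'(x(1))^T\Pi_y^j(0,t)^T .$$

For $j\in S_1$, the Taylor formula at $t=1$ used in Proposition 2 holds for every solution of the differential equation with control $u$. Differentiating it with respect to the terminal state gives $a_j(t)-e_j(t)=O((1-t)^{q_j})$.

Hence the kernel $k_j(t,s)=1_{\{s<t\}}a_j(t)-e_j(t)$ is $O(w_j(t))$, uniformly for $s$ in compact subsets of $(0,1)$. We may therefore define

$$p(s)=\Psi(s)^{-T}\Big[\ell_0\nabla h_0+h_1'^{\,T}\ell_1+h_2'^{\,T}\ell_2+\sum_j\int_{T_j}k_j(t,s)\,d\mu_j(t)\Big], \tag{17}$$

with $\nabla h_0,h_1',h_2'$ evaluated at $x(1)$. For finite measures this gives the usual transversality condition, after a change of $\ell_1$.

The bracket in (17) has differential $-\sum_ja_j\,d\mu_j$, which gives the adjoint equation. If $v=\iota$ for $t$ near $0$ and $1$, variation of constants and Fubini's theorem give

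$$0\le\Lambda(v)=\int_0^1\langle p,(f[v]-f)(x,u,s)\rangle\,ds .$$

Take $v(t,\omega)=\omega+1_E(t)\zeta(\omega)(\bar\omega-\omega)$, where $E$ is a measurable subset of a compact interval in $(0,1)$ and $\zeta:\Omega\to[0,1]$ is continuous. Letting $\zeta$ and $\bar\omega$ run through countable dense sets yields the pointwise inequality. ∇

### 2. Proof of Proposition 7

Take $U$ and $\varepsilon$ from Proposition 5(a). Shrink $U$ so that (10) and Proposition 2(c) apply and $\gamma\le1$ on $U$. Fix $u\in U\cap G$. Since $t_c(u)>0$ implies $\gamma(u)>0$, we may assume $\gamma:=\gamma(u)>0$.

*(a) Reduction.* Suppose we have a direction $d$ and a number $\zeta\ge\gamma$ with

$$\|z^{d,u}\|_\infty+Q(d,u)\le C\zeta,\qquad R^j(d,u)\le C\zeta w_j\ \text{ for all }j. \tag{18}$$

Then $\|\hat g_1(d,u)\|$, $\hat g_2(d,u)$ and $R^j(d,u)/w_j$ are all at most $C_1\zeta$, for some $C_1>0$. Put $s=C_1\zeta/\varepsilon$, and let $v'$ satisfy (9) with $\xi=-\hat g_1(d,u)/s$. The direction $v=(d+sv')/(1+s)$ satisfies

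$$\hat g_1(v,u)=0,\quad \hat g_2(v,u)\le0,\quad R^j(v,u)\le0,\quad \|z^{v,u}\|_\infty+Q(v,u)\le C\zeta .$$

By Proposition 2(c), $\hat\gamma(v,u)\le\gamma/2$. Hence $\Delta_c(u)\ge c\gamma/2-C\zeta$, and $t_c(u)>0$ implies $c\le C\zeta/\gamma$. It therefore suffices to obtain (18) with $\zeta\le C\gamma^\alpha$.

With no contact, take $d=\iota$ and $\zeta=\gamma$.

In general, by Proposition 2(b), the first inequality in (18) implies the second wherever $w_j$ is bounded below. So the second needs checking only on $[0,\tau]$ for $j\in S_0$, and on $[1-\tau,1]$ for $j\in S_1$. Our constructions are symmetric in time. The terminal case becomes the initial one on replacing $t$ by $1-t$ and $\varphi^j$ by $(-1)^{q_j}\varphi^j$, by Proposition 2(a) and (10). We treat the initial case.

Write $r=q_j$ and $y=R^j(\iota,u)$. On $[0,\tau]$ we have $y^{(r)}=\varphi^j(x^u,u,\cdot)$, and

$$|y^{(r-l)}(t)|\le C_2t^l\quad(0\le l\le r),\qquad y(t)\le C_2\gamma . \tag{19}$$

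Put $\sigma=K_1\gamma^{1/q}$, where $K_1\ge1$ and $K_1^q\ge2C_2\,q!/\delta$. Shrink $U$ so that $\sigma<\tau$. Then $\gamma\le\sigma$ and, since $r\le q$,

$$C_2\gamma\le\delta\sigma^r/(2\,r!). \tag{20}$$

*(b) Strong version.* Delay the control on the first half of $T$ and advance it on the second:

$$d(t,\omega)=\begin{cases}\nu_0(\omega),&0\le t<\sigma,\\ u(t-\sigma),&\sigma\le t<1/2,\\ u(t+\sigma),&1/2\le t<1-\sigma,\\ \nu_1(\omega),&1-\sigma\le t\le1.\end{cases}$$

The maps $s\mapsto f(x^u(s),\omega,s)$ are bounded and Lipschitz, uniformly in $u$ and $\omega$. Shifting the variable of integration therefore gives

$$\Big\|\int_0^t(f[d]-f)(x^u,u,s)\,ds\Big\|\le C\sigma\qquad(t\in T).$$

By Gronwall's lemma, $\|z^{d,u}\|_\infty\le C\sigma$.

By (10) and the Lipschitz continuity of $\varphi^j$,

$$\hat\varphi^j(s)\le-2\delta+C\sigma\quad(s<\sigma),\qquad \hat\varphi^j(s)\le y^{(r)}(s-\sigma)+C\sigma\quad(\sigma\le s\le\tau).$$

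Integrate $r$ times, using Proposition 2(a). For $t\le\sigma$ we get $R^j(d,u)(t)\le C\sigma t^r$. For $\sigma\le t\le\tau$ we get

$$R^j(d,u)(t)\le y(t-\sigma)-2\delta\,\frac{t^r-(t-\sigma)^r}{r!}+C\sigma t^r .$$

Since $t^r-(t-\sigma)^r\ge\sigma^r$, the first two terms have a nonpositive sum, by (19) and (20). Thus (18) holds with $\zeta=\sigma$, and $\alpha=1/q$.

*(c) Weak version.* A delay is not a weak variation, so we blend in the inward control instead. Let $\kappa\in(0,1/2]$ and $\rho(t)=(1+t/\sigma)^{-\kappa}$. For $t\le1/2$ put

$$d(t,\omega)=(1-\rho(t))\,\omega+\rho(t)\,\nu_0(\omega).$$

For $t>1/2$ use $\rho(1-t)$ and $\nu_1$. Since $\rho^2\le\rho$ and $\int_0^1\rho\,dt\le2\sigma^\kappa$, the first inequality in (18) holds with $\zeta=\sigma^\kappa\ge\gamma$.

On $[0,\tau]$, (10) gives

$$\hat\varphi^j\le(1-\rho)y^{(r)}-2\delta\rho+C\sigma^\kappa .$$

For $l\ge1$ we have $|\rho^{(l)}(t)|\le\kappa\,l!\,\rho(t)(\sigma+t)^{-l}$. Leibniz's rule and (19) then give

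$$\big|((1-\rho)y)^{(r)}-(1-\rho)y^{(r)}\big|\le C_3\kappa\rho,$$

with $C_3$ independent of $\kappa$, $\sigma$ and $u$. Fix $\kappa$ so that $C_3\kappa\le\delta$ and $C_2\kappa\le\delta/(2\,q!)$ for all the contact constraints. Then

$$\hat\varphi^j\le((1-\rho)y)^{(r)}-\delta\rho+C\sigma^\kappa .$$

Integrate $r$ times and use the fact that $\rho$ is decreasing:

$$R^j(d,u)(t)\le(1-\rho(t))\,y(t)-\delta\rho(t)\,t^r/r!+C\sigma^\kappa t^r .$$

Again the first two terms have a nonpositive sum.

- For $t\le\sigma$ we have $1-\rho\le\kappa$, $\rho\ge1/2$ and $|y|\le C_2t^r$, so this follows from the choice of $\kappa$.
- For $t\ge\sigma$ we have $\rho(t)\ge\sigma/(2t)$, so $\rho(t)t^r\ge\sigma^r/2$, and it follows from (19) and (20).

Thus (18) holds with $\zeta=\sigma^\kappa$, and $\alpha=\kappa/q$. ∇

### 3. Proof of Proposition 8

The factor $t$ in the dynamics below is borrowed from Dubovitskii's example of degeneracy (see [7]).

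Put $a=(q+1)\theta-2\in(0,1)$ and $\Omega=[0,1]\times[-1,1]$. Denote the two components of the control by $u^1,u^2$. Consider

$$y^{(q)}=-u^1+tu^2,\qquad y(0)=\dots=y^{(q-1)}(0)=0,\qquad y\le0,$$

with no terminal constraints. The cost, carried by one extra state, is

$$g_0(u)=\int_0^1[\pi(0)u^1-t\pi(t)u^2]\,dt,\qquad \pi(t)=\int_t^1\frac{(s-t)^{q-1}}{(q-1)!}\,s^{a-q}\,ds .$$

The function $\pi$ is continuous and decreasing, and $|\pi'(t)|\le t^{a-1}/(1-a)$. So $t\pi(t)$ is $C^1$ on $T$, and A1–A3 hold. A4 holds with $S_0=\{1\}$, $S_1=\emptyset$ and $\nu_0\equiv(1,0)$.

The data are affine in state and control. Hence, for every $u$, the values $\hat g(v,u)$, $v\in D$, are exactly the values of $g$ on $G$. The control $(1,0)$ gives $y=-t^q/q!$, so CQ holds.

By Fubini's theorem,

$$g_0(u)=\int_0^1(\pi(0)-\pi(t))\,u^1\,dt-\int_0^1y(s)\,s^{a-q}\,ds .$$

Thus $g_0\ge0$ at feasible controls. Since $y(s)\le\min\{\gamma(u),s^{q+1}\}$, we also have

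$$g_0(u)\ge-C\gamma(u)^\theta. \tag{21}$$

Let $Y\ge0$ be smooth, nonzero and supported in $[1/2,1]$, with $|Y^{(q)}|\le1/2$. For $0<\sigma\le1$, the trajectory $y(t)=\sigma^{q+1}Y(t/\sigma)$ is produced by an admissible control with $u^1=0$. For this control $F_c=C_4c\,\sigma^{q+1}-C_5\sigma^{2+a}$, with $C_4,C_5>0$. Taking $\sigma^{q-1-a}$ to be a small multiple of $1/c$ gives

$$\inf F_c\le-c^{-\theta/(1-\theta)}/C<0\qquad(c\ge b_0). \tag{22}$$

(a) Suppose a normal extremal $u^*$ had a finite measure. Then (8) would give $F_c\ge g_0(u^*)\ge0$ on $G$ for all $c$ exceeding its mass. This contradicts (22).

(b) If the algorithm stopped, or if $J$ were finite, Proposition 6(c) would give a feasible minimizer of some $F_c$. This also contradicts (22).

(c) In the strong version $\Delta_c=F_c-\inf F_c$. For $i\in J$ with $c_i^-\ge1$, (15) therefore gives $g_0(u_i)<\inf F_{c_i^-}$. By (21) and (22),

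$$\gamma(u_i)^\theta\ge(c_i^-)^{-\theta/(1-\theta)}/C .$$

Hence $c_i\ge c_i^-\ge\gamma(u_i)^{\theta-1}/C$. ∇
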